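# The sequencing cost of reconstructing a Wright–Fisher population from single-site reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short reads give the frequency of each mutation but not the genotypes that carry it. Shen, Zhao and Liu suggested that population dynamics might restore the missing linkage. We prove that they do in the Wright–Fisher diffusion with known population size $N$, and we bound the cost from both sides.

Let $\beta\ge1$ bound selection, mutation and all other forces, measured in units of genetic drift, and let $\log(1/\epsilon)$ exceed a large constant times $(1+\log\beta)^2$. For a gene of $m$ sites over a fixed alphabet,
$$\epsilon^{-O(\log(\beta\log(1/\epsilon)))}+(\epsilon^{-1}\log m)^{O(1)}$$
independent, error-free reads per site, spread over $N$ generations, determine the full-length genotype frequencies to expected $\ell_1$ error $\epsilon$. This holds at each time away from the ends of the experiment. No candidate genotypes, initial frequencies or fitness model are supplied. When $m\ge\log_2(\beta\log(1/\epsilon))$, the exponent of the first term is optimal to within a factor $2+o(1)$ among schedules fixed in advance.

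**Contents**

Table 1

Notes

1. Theoretical results
2. Utility of the reconstruction for fitness inference
3. Practical scope
4. Comparisons to related approaches

References

## Table 1

Results on recovering linkage from a time series of single-site frequencies

| | Dynamics | Main restriction | Data | Recovered |
|---|---|---|---|---|
| Ref. 1, Lemma 3 | Deterministic selection | Only one genotype is rising | Exact | Fittest genotype |
| Ref. 1, Lemma 5 | Deterministic selection | Three genotypes, known initial state | Exact | Fitness and frequencies |
| Ref. 2 | Wright–Fisher | Pairs of sites | Allele frequency changes | Estimate of pairwise linkage |
| Theorems 1 and 2 | Wright–Fisher diffusion, any bounded force | $N$ and $\beta$ known, $\epsilon$ small | Finitely many reads | All genotype frequencies, with upper and lower bounds on cost |

## Note 1 | Theoretical results

Shen, Zhao and Liu[1] introduced Evoracle, which infers full-length genotypes from a time series of short reads. They conjectured that knowledge of the dynamics can make genotype frequencies identifiable, and proved this for three genotypes with known initial frequencies.

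In their deterministic model the conjecture needs an extra hypothesis. Compare an equal mixture of 00 and 11 with fitnesses $1,w$ to an equal mixture of 00, 01, 10 and 11 with fitnesses $1,w,w,w^2$. In both, each mutation has frequency $w^t/(1+w^t)$ at every time $t$.

Genetic drift removes this ambiguity, because mutations on the same genotype fluctuate together. The covariation of two frequencies gives their joint frequency, and this step can be repeated. Each repetition, however, roughly squares the amount of data required, so linking all $m$ sites directly has a cost exponential in $m$. Theorem 1 shows that a cost polylogarithmic in $m$ is enough for every population with bounded forces. Theorem 2 shows that its slightly superpolynomial dependence on accuracy is unavoidable.

Lemmas 1, 2 and 3 reduce the problem to a few sites at a time. Lemma 1 shows that drift leaves almost all of the mass on $O(\beta\log(1/\epsilon))$ genotypes, whatever the initial state. Lemmas 2 and 3 recover those genotypes from the joint frequencies of about $\log_2(\beta\log(1/\epsilon))$ sites.

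Lemmas 4, 5 and 6 estimate these joint frequencies. The bounds do not depend on the number of genotypes, and they hold when genotypes are rare or absent.

Lemma 7 gives the lower bound. It constructs two population histories that differ in their linkage and usually produce identical reads.

### Definitions and setup

Vectors are bold and their entries are indexed with brackets. Logarithms are natural unless marked otherwise.

A gene has $m\ge2$ sites over an alphabet $\mathcal A$ of $a\ge2$ letters, and a genotype is a string $g\in\mathcal A^m$. For a vector $\boldsymbol x$ and functions $f,f'$ of the genotype, write
$$x(f)=\sum_g x[g]f(g),\qquad \operatorname{Cov}_x(f,f')=x(ff')-x(f)x(f').$$
A *pattern* on $k$ sites is the indicator that $k$ given sites carry given letters. The constant 1 is the pattern on no sites. For a frequency vector $\boldsymbol x$, let $\operatorname{tail}_G(\boldsymbol x)$ be the mass outside its $G$ largest entries.

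Time $t\in[0,1]$ is measured in units of $N$ generations. A *population with force bound* $\beta\ge1$ is a continuous adapted process of frequency vectors such that
$$d\boldsymbol x_t=\boldsymbol b_t\,dt+d\boldsymbol M_t,\qquad d\langle M(f),M(f')\rangle_t=\operatorname{Cov}_{x_t}(f,f')\,dt,\qquad \|\boldsymbol b_t\|_1\le\beta. \tag{1}$$
Here $\boldsymbol M$ is a continuous martingale, and $\boldsymbol b$ is progressively measurable with entries summing to zero. This is the Wright–Fisher diffusion[3] with a general force. The force may combine selection, mutation, recombination and migration, may depend on time and history, and may be zero. The initial state is arbitrary.

A *read* of site $i$ at time $t$ returns the letter $g_i$ of a genotype drawn from $\boldsymbol x_t$. Each read uses fresh randomness, independent of the population and of other reads. Thus no read links two sites.

The $\sigma$-field $\mathcal F_s$ contains the population's history through time $s$ and the reads taken strictly before $s$. We write $\mathbb E_s$ for expectation given $\mathcal F_s$.

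Fix $a$, a margin $t_0\in(0,1/2)$ and a tolerance $\omega\in(0,1)$. For a target error $\epsilon$, put
$$L=\log(1/\epsilon),\qquad \lambda=\log_2(\beta L),\qquad K_\pm=\text{the least power of two that is}\ \ge(1\pm\omega)\lambda .$$
Both theorems assume
$$L\ge A(1+\log\beta)^2 \tag{2}$$
for a sufficiently large $A=A(a,t_0,\omega)$. The symbol $o(1)$ refers to $A\to\infty$, uniformly in $\beta$, $\epsilon$ and $m$. Under (2), $\lambda\to\infty$ and $\lambda^2=o(L)$. Hence $e^{O(\lambda^2)}$, and in particular every fixed polynomial in $\beta$ and $L$, is at most $\epsilon^{-o(1)}$.

### Theoretical properties

**Theorem 1 (Every population with bounded forces can be reconstructed)** *Assume (2). Read each site $D$ times at each of the timepoints $0,1/T,\dots,(T-1)/T$, and suppose that*
$$R:=\min\{T,\sqrt{TD}\}\ \ge\ \max\{\epsilon^{-(2+\omega)K_+},\ (\epsilon^{-1}\log m)^{10}\}. \tag{3}$$
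*There is an algorithm that, given the reads, the parameters above and $t\in[t_0,1-t_0]$, outputs a frequency vector $\hat{\boldsymbol x}_t$ on $O(\beta L)$ genotypes such that*
$$\mathbb E\|\hat{\boldsymbol x}_t-\boldsymbol x_t\|_1\le\epsilon$$
*for every population with force bound $\beta$. Its running time is polynomial in $m$, $TD$ and $\epsilon^{-\beta}$.*

**Theorem 2 (The cost is superpolynomial in the accuracy)** *Assume (2), $m\ge\lambda$ and $t\in[t_0,1-t_0]$. There is a population with force bound $\beta$ that has the following property. Take any schedule fixed in advance, with $T\ge1$ timepoints and at most $n\ge1$ reads of each site in total. If some estimator has $\mathbb E\|\hat{\boldsymbol x}_t-\boldsymbol x_t\|_1\le\epsilon$, then*
$$R_*:=\min\{\sqrt n,\ T\log(e+n)\}\ \ge\ \epsilon^{-(2-\omega)K_-}. \tag{4}$$
*This holds even if the estimator knows the law of the population.*

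**Remarks.** Suppose that $\lambda\le m\le e^{1/\epsilon}$, so that the first term in (3) is the larger. The least number of reads per site that suffices for all populations then satisfies
$$\epsilon^{-(4-2\omega)K_-}\ \le\ n\ \le\ 4\,\epsilon^{-(4+2\omega)K_+}.$$
The exponent therefore lies between $(4-o(1))\lambda$ and $(8+o(1))\lambda$. Unless the interval $[(1-\omega)\lambda,(1+\omega)\lambda]$ contains a power of two, $K_-=K_+$ and the two exponents agree to within a factor $1+O(\omega)$. For fixed $\beta$, the cost is
$$n=(1/\epsilon)^{\Theta(\log\log(1/\epsilon))}.$$

**Lemma 1 (Drift concentrates a population on few genotypes)** *There is a constant $C(t_0)$ such that, for every population with force bound $\beta$, every $t\ge t_0$, every integer $G\ge1$ and every $\zeta\in(0,1)$,*
$$\mathbb P(\operatorname{tail}_G(\boldsymbol x_t)>\zeta)\le C(t_0)\,2^{-G}(9G/\zeta)^\beta .$$

**Remarks.** Evoracle favors skewed frequency vectors through a regularizer. Here sparsity follows from the dynamics, and the bound does not involve $m$. The proof compares the population with Kingman's coalescent[4].

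**Proof.** Let $\Phi_r(\boldsymbol x)$ be the mean of $2^H$, where $H$ is the number of distinct genotypes in $r$ independent draws from $\boldsymbol x$. This is a homogeneous polynomial of degree $r$. Apply Itô's formula to it.

The second-order term identifies each pair of draws in turn, and equals $\binom r2(\Phi_{r-1}-\Phi_r)$. The first-order term is $r\sum_g b_t[g]\Psi(g)$, where $\Psi(g)$ is the mean of $2^H$ when the first draw is set to $g$. We have $\Phi_{r-1}\le\Psi(g)\le2\Phi_{r-1}$, and the entries of $\boldsymbol b_t$ sum to zero. So the first-order term is at most $r\beta\Phi_{r-1}/2$.

Define
$$\psi_r(t)=\mathbb E\Phi_r(\boldsymbol x_t)\Big/\prod_{j=1}^{r-1}(1+\beta/j).$$
Then $\psi_1=2$, $\psi_r(0)\le2^r$ and $\psi_r'\le\binom r2(\psi_{r-1}-\psi_r)$.

Let $\mathcal N_t$ be the death process that starts at $r$ and moves from $j$ to $j-1$ at rate $\binom j2$. The functions $\mathbb E2^{\mathcal N_t}$ satisfy the same relations with equality. Induction on $r$ gives $\psi_r(t)\le\mathbb E2^{\mathcal N_t}$.

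The time needed to reach $k$ is a sum of independent exponential variables with rates $\binom j2$, $j>k$. Chernoff's bound with parameter $k^2/4$, together with $\sum_{j>k}\binom j2^{-1}=2/k$, gives
$$\mathbb P(\mathcal N_t>k)\le e^{k-k^2t/4}.$$
Thus $\mathbb E2^{\mathcal N_t}$ is bounded uniformly in $r$ and $t\ge t_0$, and $\mathbb E\Phi_r(\boldsymbol x_t)\le C(t_0)(er)^\beta$.

Suppose that $\operatorname{tail}_G(\boldsymbol x)>\zeta$. Until $G$ genotypes have been seen, each draw is new with probability at least $\zeta$. With $r=\lceil2G/\zeta\rceil$, Markov's inequality shows that $H\ge G$ with probability at least $1/2$. Hence $\Phi_r(\boldsymbol x)\ge2^{G-1}$. Since $er\le9G/\zeta$, a second use of Markov's inequality proves the lemma. ∎

**Lemma 2 (Patterns on few sites control a sparse population)** *Let $d\ge1$, and let $\boldsymbol v\in\mathbb R^{\mathcal A^d}$ have fewer than $2^k$ negative entries. If $|v(f)|\le\eta$ for every pattern $f$ on at most $k$ sites, then $\|\boldsymbol v\|_1\le(2ad)^k\eta$.*

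**Remarks.** The case $\eta=0$ is Kahle's neighborliness theorem[5]. The halving argument is of the kind used in population recovery[6].

**Proof.** For $k=0$, we have $\|\boldsymbol v\|_1=v(1)\le\eta$.

For $k\ge1$, let $g^*_i$ be a most common letter at site $i$ among the strings with negative entries. For any other letter $c$, the restriction of $\boldsymbol v$ to $\{g_i=c\}$ has fewer than $2^{k-1}$ negative entries. It satisfies the hypothesis with $k-1$ in place of $k$.

These $d(a-1)$ restrictions cover every string except $g^*$. By induction,
$$W:=\sum_{g\ne g^*}|v[g]|\le d(a-1)(2ad)^{k-1}\eta .$$
Also $|v[g^*]|\le|v(1)|+W$. Therefore $\|\boldsymbol v\|_1\le\eta+2W\le(2ad)^k\eta$. ∎

**Lemma 3 (Genotypes can be assembled without a candidate list)** *Let $\boldsymbol x$ be a frequency vector with $\operatorname{tail}_G(\boldsymbol x)\le\zeta\le\eta$, and let $k=\lfloor\log_2G\rfloor+1$.*

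*Given all disagreement probabilities $x(1\{g_i\ne g_j\})$ to within $\zeta$, one can choose a set $I$ of at most $a^G$ sites with the following property. Given also access to the frequencies of patterns on at most $k$ sites of $I$, each to within $\eta$, one can compute a frequency vector $\hat{\boldsymbol x}$ on at most $G+1$ genotypes with*
$$\|\hat{\boldsymbol x}-\boldsymbol x\|_1\le18G(2aG)^k\eta .$$
*The running time is polynomial in $m$, $a^G$ and the bit length of the inputs.*

**Proof.** Let $S$ consist of the $G$ most frequent genotypes, or of all genotypes if there are fewer. Let $\boldsymbol y$ be $\boldsymbol x$ with its entries outside $S$ set to zero. The algorithm does not know $S$.

*Step 1: remove duplicate sites.* Go through the sites in order. Assign a site to an earlier representative if their estimated disagreement is at most $2\zeta$. Otherwise make it a representative. Let $I$ be the set of representatives.

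Two sites that agree on every member of $S$ have estimated disagreement at most $2\zeta$. So the representatives define distinct maps $S\to\mathcal A$, and $|I|\le a^G$. A site and its representative have true disagreement at most $3\zeta$. They therefore agree on every genotype of frequency above $3\zeta$.

*Step 2: estimate small marginals.* Let $Q\subseteq I$ have at most $G$ sites. By linear programming, find a probability vector $\boldsymbol z_Q$ on $\mathcal A^Q$ that matches the supplied frequencies of patterns in $Q$ to within $\eta$. The true marginal is feasible.

Let $\boldsymbol y_Q$ be the marginal of $\boldsymbol y$. The vector $\boldsymbol z_Q-\boldsymbol y_Q$ has at most $G<2^k$ negative entries, and its values on these patterns have magnitude at most $2\eta+\zeta$. By Lemma 2,
$$\|\boldsymbol z_Q-\boldsymbol y_Q\|_1\le\gamma:=3(2aG)^k\eta .$$
For empty $Q$ this bound is immediate.

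Call $u\in\mathcal A^Q$ *heavy* if $z_Q[u]>\gamma$. Every heavy string is the restriction of a member of $S$. Conversely, if $g\in S$ and $x[g]>2\gamma$, then the restriction $g_Q$ is heavy.

*Step 3: find sites that separate the genotypes.* Start with $Q=\emptyset$. If, for some $i\in I\setminus Q$, two heavy strings in $\mathcal A^{Q\cup\{i\}}$ agree on $Q$, add $i$ to $Q$ and repeat. Each addition increases the number of distinct restrictions of members of $S$. Hence $|Q|\le G-1$ throughout, and at most $G|I|+1$ linear programs are solved.

*Step 4: fill in the remaining letters.* When the process stops, each heavy $u\in\mathcal A^Q$ has at most one heavy extension to each $i\in I\setminus Q$. Extend $u$ to a genotype $\hat g(u)$ using these letters, with a default letter where there is none. Copy the letter of each representative to the sites assigned to it. Map all strings that are not heavy to one default genotype. Output the image $\hat{\boldsymbol x}$ of $\boldsymbol z_Q$ under $\hat g$.

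Since $2\gamma\ge3\zeta$, we have $\hat g(g_Q)=g$ whenever $g\in S$ and $x[g]>2\gamma$. The other members of $S$ have total mass at most $2G\gamma$. So the image of $\boldsymbol y_Q$ is within $4G\gamma$ of $\boldsymbol y$. Taking images does not increase $\ell_1$ distance, and the total error is at most $\gamma+4G\gamma+\zeta\le6G\gamma$. ∎

In Lemmas 4–6, all functions of the genotype take values in $[0,1]$, and reads follow the schedule of Theorem 1. The constants $C$, $C_0$ and those in $O(\cdot)$ depend only on $\beta$, and are bounded by a fixed polynomial in $\beta$.

For an interval $[s,s+\Delta]\subseteq[0,1]$, write $d(f)=x_{s+\Delta}(f)-x_s(f)$. In Lemmas 4 and 5, $L^p$ norms are conditional on the $\sigma$-field at the start of the relevant interval. We use Rio's inequality[7] for martingale differences $u_i$ and $p\ge2$:
$$\Big\|\sum_iu_i\Big\|_{L^p}^2\le(p-1)\sum_i\|u_i\|_{L^p}^2. \tag{5}$$

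**Lemma 4 (Short increments carry the covariance)** *For $p\ge2$,*
$$|\mathbb E_sd(f)|\le\beta\Delta,\qquad \|d(f)\|_{L^p}\le C\sqrt{p\Delta},$$
$$\mathbb E_s[d(f)d(f')]=\Delta\operatorname{Cov}_{x_s}(f,f')+O(\Delta^{3/2}),\qquad \mathbb E_s[d(f)d(f')d(f'')]=O(\Delta^2).$$

**Proof.** The force contributes at most $\beta\Delta$ to $d(f)$. The martingale part has quadratic variation at most $\Delta$, so it is sub-Gaussian. This proves the first two bounds. It also shows that a covariance at any time in the interval differs from its initial value by $O(\sqrt\Delta)$ in $L^2$.

Now apply Itô's product formula. For two increments, the finite-variation integrand is the current covariance plus terms of the form force × increment. Its mean is $\operatorname{Cov}_{x_s}(f,f')+O(\sqrt\Delta)$.

For three increments, the terms force × increment × increment have mean $O(\Delta)$. The other terms have the form covariance × increment. Split the covariance into its initial value and its change. The first part contributes $O(\Delta)$ by the first bound of the lemma, and the second contributes $O(\Delta)$ by Cauchy–Schwarz. Integrating over the interval proves both claims. ∎

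We next define statistics that can stand in for reads of several linked sites. Let $\Delta$ be a multiple of $1/T$. A *$(\Delta,\sigma,p)$-read of $f$* is a rule that, for each timepoint $s\le1-\Delta$, computes a number $Z$ from the reads in $[s,s+\Delta)$. Its error $\xi=Z-x_s(f)$ must satisfy, almost surely and for all $f',f''$,
$$\begin{aligned}
&\text{(a)}\ \ \|\xi\|_{L^p}\le\sigma, &&\text{(b)}\ \ |\mathbb E_s\xi|\le\sigma\sqrt\Delta,\\
&\text{(c)}\ \ |\mathbb E_s[\xi\,d(f')]|\le\sigma\Delta,\quad &&\text{(d)}\ \ |\mathbb E_s[\xi\,d(f')d(f'')]|\le\sigma^2\Delta .
\end{aligned} \tag{6}$$
These conditions remain true when $\sigma$ is increased.

If $f$ depends on one site, its average over the $D$ reads of that site at time $s$ is a $(1/T,\sqrt{p/D},p)$-read. Condition (a) follows from (5), and the left sides of (b)–(d) are zero.

**Lemma 5 (Reads of two functions yield reads of their product)** *Suppose that $f_1$ and $f_2$ have $(\Delta,\sigma,p)$-reads, with $p\ge4$. Put $q=\lceil\sigma/\sqrt\Delta\rceil$ and $\Delta'=4q\Delta$, and assume $\Delta'\le1$.*

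*(i) For $l=1,2$, the reads in $[s,s+\Delta')$ give an estimate $\bar Z_l\in[0,1]$ with $\|\bar Z_l-x_s(f_l)\|_{L^r}\le C\sqrt{r\Delta'}$ for $2\le r\le p$.*

*(ii) The product $f_1f_2$ has a $(\Delta',C_0p^2,p/2)$-read, where $C_0\ge1$.*

**Remarks.** The construction adapts pre-averaging[8]. We read the two functions on alternating blocks, so that two errors from the same block are never multiplied. Conditions (c) and (d) allow the construction to be applied to its own output.

**Proof.** We use $\sigma\le q\sqrt\Delta$ throughout.

For (i), average $q$ consecutive reads of $f_l$ and clip the result to $[0,1]$. The centered errors contribute at most $2\sigma\sqrt{r/q}\le\sqrt{r\Delta'}$ by (5). Their conditional means contribute at most $\sigma\sqrt\Delta\le\Delta'$. The movement of the population contributes at most $C\sqrt{r\Delta'}$ by Lemma 4.

For (ii), divide the interval into blocks starting at $s_i=s+i\Delta$, for $0\le i<4q$. Let $Z_i$ be the read of $f_1$ on even blocks and of $f_2$ on odd blocks. Let $\xi_i$ be its error, and let $d_i$ denote increments over block $i$.

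On the blocks assigned to $f_l$, set $\alpha_i^l=-1/q$ if $i<2q$ and $\alpha_i^l=1/q$ otherwise. On the other blocks set $\alpha_i^l=0$. Define
$$U_l=\sum_i\alpha_i^lZ_i,\qquad \phi_i^l=\sum_{j>i}\alpha_j^l\in[0,1]\qquad(l=1,2).$$
For an arbitrary third function $f_3$, put $U_3=x_{s+\Delta'}(f_3)-x_s(f_3)$, $\alpha_i^3=0$ and $\phi_i^3=1$. Summation by parts gives, for $l=1,2,3$,
$$U_l=\sum_iy_i^l,\qquad y_i^l=\phi_i^l\,d_i(f_l)+\alpha_i^l\xi_i .$$

For each $i$, at most one of the three numbers $\alpha_i^l$ is nonzero. Lemma 4 and (6) therefore give, for $2\le r\le p$ and $l\ne l'$,
$$\begin{aligned}
\mathbb E_{s_i}y_i^l&=O(\Delta),\qquad \|y_i^l\|_{L^r}\le C\sqrt{r\Delta},\\
\mathbb E_{s_i}[y_i^ly_i^{l'}]&=\phi_i^l\phi_i^{l'}\Delta\operatorname{Cov}_{x_{s_i}}(f_l,f_{l'})+O(\Delta^{3/2}),\\
\mathbb E_{s_i}[y_i^1y_i^2y_i^3]&=O(\Delta^2+\sigma^2\Delta/q)=O(\Delta\Delta').
\end{aligned} \tag{7}$$

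Let $u_i^l=y_i^l-\mathbb E_{s_i}y_i^l$. Centering changes the last two lines by $O(\Delta^2)$, so these martingale differences also satisfy (7). Moreover $U_l=\sum_iu_i^l+O(\Delta')$ almost surely. By (5),
$$\|U_l\|_{L^r}\le Cr\sqrt{\Delta'}. \tag{8}$$

Replacing $\boldsymbol x_{s_i}$ by $\boldsymbol x_s$ in (7) gives
$$\mathbb E_{s_i}[u_i^lu_i^{l'}]=\phi_i^l\phi_i^{l'}\Delta\operatorname{Cov}_{x_s}(f_l,f_{l'})+\rho_i,\qquad (\mathbb E_s\rho_i^2)^{1/2}\le C\Delta\sqrt{\Delta'}. \tag{9}$$
Summing over the blocks,
$$\mathbb E_s[U_1U_2]=c\operatorname{Cov}_{x_s}(f_1,f_2)+O(\Delta'^{3/2}),\qquad c=\Delta\sum_i\phi_i^1\phi_i^2. \tag{10}$$
For $1\le j\le q$ we have $\phi^1_{2j-1}=\phi^2_{2j-1}=j/q$. Hence $c\ge q\Delta/3=\Delta'/12$.

We also claim that
$$\mathbb E_s[U_1U_2U_3]=O(\Delta'^2). \tag{11}$$
By (8), we may replace each $U_l$ by $\sum_iu_i^l$. Expand the product and group the terms by their largest index $i$.

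- If $i$ occurs once, the mean is zero.
- If $i$ occurs three times, the mean is $O(\Delta\Delta')$ by (7).
- If $i$ occurs twice, the remaining factors sum to a martingale with mean zero and $L^2$ norm $O(\sqrt{\Delta'})$. The first term of (9) is $\mathcal F_s$-measurable and contributes nothing. The term $\rho_i$ contributes $O(\Delta\Delta')$.

There are $\Delta'/\Delta$ indices, so (11) follows.

The new read is
$$Z=U_1U_2/c+\bar Z_1\bar Z_2 .$$
Its error is the sum of $U_1U_2/c-\operatorname{Cov}_{x_s}(f_1,f_2)$ and $\bar Z_1\bar Z_2-x_s(f_1)x_s(f_2)$. The second part is bounded by 1, and has $L^2$ norm $O(\sqrt{\Delta'})$ by (i).

For sufficiently large $C_0$, condition (a) now follows from (8), and (b) from (10). Condition (c) follows from (11), the bound $|\mathbb E_sU_3|\le\beta\Delta'$, and Cauchy–Schwarz for the second part. Condition (d) follows from (a), Lemma 4 and Cauchy–Schwarz, because $p/2\ge2$. ∎

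**Lemma 6 (Pattern frequencies can be estimated uniformly over populations)** *Let $K\ge2$ be a power of two and let $p\ge4$. Put $\tau=64C_0^2(pK)^4R^{-1/K}$ and assume $2\tau\le t_0$. For each $t\in[t_0,1-t_0]$ and each pattern $f$ on at most $K$ sites, there are two estimates of $x_t(f)$ with $L^p$ error at most*
$$Cp^{5/2}K^2R^{-1/(2K)}. \tag{12}$$
*The backward estimate uses only reads taken before $t$. For the forward estimate, the bound holds conditionally on $\mathcal F_t$.*

**Proof.** Write $K=2^J$, and express $f$ as a product of $K$ single-site functions, padding with the constant 1. Multiply them along a balanced binary tree using Lemma 5(ii), starting with moment order $pK$.

Put $\sigma_*=C_0(pK)^2$. At height $j\ge1$ we obtain $(\Delta_j,\sigma_*,pK/2^j)$-reads, where
$$\Delta_1\le4\Big(\sqrt{\tfrac{pK}{TD}}+\tfrac1T\Big)\le\frac{8\sigma_*}R,\qquad \Delta_{j+1}\le8\sigma_*\sqrt{\Delta_j}.$$
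By induction, $\Delta_j\le64\sigma_*^2R^{-2^{1-j}}\le\tau$ for $1\le j\le J+1$. In particular, every interval is short enough for Lemma 5.

Apply Lemma 5(i) at the root. For the forward estimate, let $s$ be the first timepoint at or after $t$. For the backward estimate, let $s$ be the last timepoint at or before $t-\Delta_{J+1}$. Both windows lie within $2\tau$ of $t$. Lemmas 4 and 5(i) bound the error by $C\sqrt{p\tau}$, which gives (12). ∎

**Proof of Theorem 1.** Set
$$\zeta=\epsilon^2,\qquad \eta=\epsilon^{1+\omega/4},\qquad G=\lceil10\beta L\rceil,\qquad k=\lfloor\log_2G\rfloor+1 .$$
Then $k\le\lambda+5\le K_+$ and $9G\le1/\epsilon$. By Lemma 1, $\operatorname{tail}_G(\boldsymbol x_t)\le\zeta$ except with probability at most $C(t_0)\epsilon^{6\beta}\epsilon^{-3\beta}\le\epsilon^2$.

We use Lemma 6 twice. In both uses the bound (12) is $o(1)$, and so is $\tau$. By Markov's inequality, an error exceeds $e$ times (12) with probability at most $e^{-p}$.

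First take backward estimates of the patterns $1\{g_i=g_j=c\}$, with $K=2$ and
$$p=\lceil\log(am^2/\epsilon^2)\rceil=O(L\log m).$$
By (3), the bound (12) is at most $\epsilon^{5/2-o(1)}$. Except with probability $\epsilon^2$, these estimates give every disagreement probability to within $\zeta$. Use them to choose the set $I$ of Lemma 3, and stop if $|I|>a^G$.

The set $I$ is $\mathcal F_t$-measurable. There are at most $P=(2a^{G+1})^k$ patterns on at most $k$ of its sites. For these patterns use forward estimates, with $K=K_+$ and
$$p=\lceil\log(P/\epsilon^2)\rceil=O(\lambda\beta L).$$
By (3), the bound (12) is at most $\epsilon^{1+\omega/2-o(1)}$. Conditionally on $\mathcal F_t$, all these estimates are within $\eta$ except with probability $\epsilon^2$.

Complete the algorithm of Lemma 3. If a linear program is infeasible or one of the size bounds in its proof is exceeded, output a single default genotype. Outside an event of probability at most $3\epsilon^2$, the error is at most
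$$18G(2aG)^k\eta=e^{O(\lambda^2)}\epsilon^{1+\omega/4}\le\epsilon/2 .$$
The error never exceeds 2, so its mean is at most $\epsilon/2+6\epsilon^2\le\epsilon$.

Each pattern estimate takes time polynomial in $TD$. Forward estimates need only be computed for the patterns that occur in the linear programs. This gives the stated running time. ∎

**Lemma 7 (A change in linkage can be hidden from the reads)** *Let $k\ge2$, $G=2^k$ and $0<\theta\le G$. Let $K=2^J$ be the least power of two with $K\ge k$. Consider the stationary Wright–Fisher diffusion on $\{0,1\}^k$ with force*
$$b(\boldsymbol x)[g]=\tfrac\theta2\,(1/G-x[g]).$$
*Let $t\in[t_0,1-t_0]$ and $0<\mu\le\min\{1/G,t_0\}$. For every fixed schedule, with $R_*$ defined as in (4), every estimator satisfies*
$$\mathbb E\|\hat{\boldsymbol x}_t-\boldsymbol x_t\|_1\ge10^{-7}\mu^{5/2}R_*^{-1/(2K-2)}\ \mathbb P\big(\min_gx_0[g]\ge\mu\big).$$

**Remarks.** We briefly shift the parity of all $k$ sites and then restore it. The shift changes the noise in statistics of fewer sites, so we correct those statistics by feedback. The feedback acts faster on statistics that are closer to what is read. Forcing two diffusions to meet at a fixed time, at a finite cost in entropy, is the method of coupling by change of measure[9].

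**Proof.** Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Note that $1\le J\le k\le G\le1/\mu$. Set
$$B=10^5\mu^{-3},\qquad \kappa=10^{-6}\mu^2,\qquad h=B^{-1}R_*^{-1/(K-1)},\qquad \delta=\sqrt{\kappa h}.$$
Since $R_*\ge1$, we have $h\le1/B\le t_0$.

*Step 1: restrict to a short window.* Reveal $\boldsymbol x_{t-h}$ and $\boldsymbol x_{t+h}$ to the estimator. By the Markov property, the reads outside this window can be simulated from these two states.

Condition on $\boldsymbol x_{t-h}=\boldsymbol x^*$, where $\min_gx^*[g]\ge\mu$, and relabel the window as $[0,2h]$. The estimator is now a randomized function of the final state and the reads in the window. Say that it *succeeds* if its distance from the state at time $h$ is less than $\delta/4$.

We will show that it succeeds with probability at most $0.6$. Its conditional mean error is then at least $\delta/10$, and the lemma follows by stationarity.

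*Step 2: put the noise in triangular form.* For nonempty $Q\subseteq\{1,\dots,k\}$, let
$$\chi_Q[g]=G^{-1/2}(-1)^{\sum_{i\in Q}g_i}.$$
These vectors form an orthonormal basis of the vectors with sum zero. Order them by $|Q|$, and assign $Q$ the *level* $\lceil\log_2|Q|\rceil$. Let $P_j$ project onto level $j$, and let $\Pi_j$ project onto the levels at most $j$. The full parity $\boldsymbol\chi=\boldsymbol\chi_{\{1,\dots,k\}}$ has level $J$.

Consider the box in which each of these coordinates of $\boldsymbol x-\boldsymbol x^*$ has magnitude at most $\mu/(2\sqrt G)$. In this box $x[g]\ge\mu/2$ for all $g$. So the matrix $\Gamma(\boldsymbol x)$ with entries $\operatorname{Cov}_x(\chi_Q,\chi_{Q'})$ has its eigenvalues in $[\mu/2,1]$.

Let $\Sigma(\boldsymbol x)$ be the lower triangular Cholesky factor of $\Gamma(\boldsymbol x)$. Differentiating $\Sigma\Sigma^{\mathsf T}=\Gamma$ shows that $\Sigma^{-1}d\Sigma$ is the lower triangle of $\Sigma^{-1}(d\Gamma)\Sigma^{-\mathsf T}$ with its diagonal halved. Since $\|d\Gamma\|_F\le3|d\boldsymbol x|$, the map $\Sigma$ is $(6/\mu)$-Lipschitz in Frobenius norm. Extend $\Sigma$ and the read probabilities outside the box by clipping each coordinate to the box.

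The $(Q,Q')$ entry of $\Gamma$ depends only on the coordinates $Q$, $Q'$ and $Q\triangle Q'$. A leading block of a Cholesky factor depends only on the corresponding leading block of the matrix. Therefore
$$\|P_j(\Sigma(\boldsymbol x)-\Sigma(\boldsymbol x'))\|_F\le(6/\mu)\,|\Pi_{j+1}(\boldsymbol x-\boldsymbol x')|. \tag{13}$$

Let $\boldsymbol W$ be a standard Brownian motion, and let
$$d\boldsymbol X=\boldsymbol b(\boldsymbol X)\,ds+\Sigma(\boldsymbol X)\,d\boldsymbol W,\qquad \boldsymbol X_0=\boldsymbol x^*. \tag{14}$$
The population has the same law as $\boldsymbol X$ until it leaves the box. By Doob's inequality, the mean of its largest squared displacement in the window is at most $2\theta^2h^2+16h\le18h$. It therefore leaves the box with probability at most $72h/\mu^3<0.001$. We may work with $\boldsymbol X$ at this cost, extending the estimator arbitrarily to final states outside the simplex.

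*Step 3: choose the feedback.* For $1\le j\le J$, define response times and variance targets by
$$r_j=B^{-1}(Bh)^{2^{J-j}},\qquad v_j=\kappa r_j^2/h .$$
Then $r_J=h$, $v_J=\delta^2$ and $Bv_1=\kappa/R_*$.

Let $\nu(s)$ be the time from $s$ to the first timepoint in $[s,2h]$, or infinity if there is none. Define
$$r_0(s)=\min\{r_1,\ R_*/n+\nu(s)\},\qquad v_0(s)=Br_0(s)v_1 .$$
Both sequences are nondecreasing in $j$, and $v_j=Br_jv_{j+1}$ for $0\le j<J$. At each timepoint, $v_0\le\kappa/n$.

We also have
$$\int_0^{2h}\frac{v_j}{r_j^2}\,ds\le3\kappa\qquad(0\le j\le J). \tag{15}$$
For $j\ge1$, the integral equals $2\kappa$. For $j=0$, first observe that
$$\int_0^{2h}\frac{ds}{R_*/n+\nu(s)}\le\min\{n/R_*,\ T\log(1+n)\}\le R_* .$$
The integral in (15) is then at most $Bv_1(2h/r_1+R_*)=2\kappa Br_1+\kappa\le3\kappa$.

Put $\rho(s)=1-s/(2h)$ and $\gamma(s)=\delta(1-|s-h|/h)$, so that $\gamma\le2\delta\rho$. Define the second history by
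$$\boldsymbol X'=\boldsymbol X+\gamma\boldsymbol\chi+\boldsymbol Y,$$
where $\boldsymbol Y_0=0$ and
$$d\boldsymbol Y=-\Big(\frac\theta2\boldsymbol Y+\sum_{j=0}^J\frac{2}{r_j\rho}P_j\boldsymbol Y\Big)ds+(\Sigma(\boldsymbol X')-\Sigma(\boldsymbol X))\,d\boldsymbol W .$$
On each compact subinterval of $[0,2h)$, the coefficients are uniformly Lipschitz in the state. So a unique solution exists on $[0,2h)$.

*Step 4: bound the deviation.* Let $e_j=\mathbb E|P_j\boldsymbol Y|^2$. We claim that
$$e_j\le v_j\rho^2\qquad(0\le j\le J). \tag{16}$$
The inequalities are strict at time 0. Put $v_{J+1}=v_J$. As long as they all hold,
$$\frac{36}{\mu^2}\,\mathbb E|\Pi_{j+1}(\boldsymbol X'-\boldsymbol X)|^2\le\frac{36}{\mu^2}(2J+10)\,v_{j+1}\rho^2\le\frac{432}{\mu^3}\,v_{j+1}\rho^2. \tag{17}$$
Here $\gamma\boldsymbol\chi$ contributes only when $j+1\ge J$, in which case $v_{j+1}=\delta^2$. The last expression is at most $Bv_{j+1}\rho\le v_j\rho/r_j$. For $j=J$, this uses $Bh\le1$.

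Itô's formula and (13) now give
$$e_j'\le-\frac{4e_j}{r_j\rho}+\frac{v_j\rho}{r_j}.$$
The function $v_j\rho^2$ has only upward jumps. Elsewhere its derivative is at least $-2v_j\rho/r_j$, because $r_0'\ge-1$ and $r_j\le h$. The gap $y=v_j\rho^2-e_j$ therefore satisfies $y'\ge-4y/(r_j\rho)$ between jumps. No gap can be the first to reach zero before time $2h$. This proves (16).

Apply Itô's formula to $|\boldsymbol Y|^2$, discard the negative terms, and use (17) with $j=J$. This gives $\mathbb E|\boldsymbol Y_h|^2\le432\mu^{-3}h\delta^2$. Hence
$$\mathbb P(|\boldsymbol X'_h-\boldsymbol X_h|<\delta/2)\le\mathbb P(|\boldsymbol Y_h|>\delta/2)<0.018. \tag{18}$$

*Step 5: compare the laws of the two histories.* The process $\boldsymbol X'$ solves (14) with the additional force
$$\boldsymbol u=\Big(\gamma'+\frac\theta2\gamma\Big)\boldsymbol\chi-\sum_j\frac2{r_j\rho}P_j\boldsymbol Y .$$
The coefficient of $\boldsymbol\chi$ has magnitude at most $2\delta/h$. By (15) and (16),
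$$\mathbb E\int_0^{2h}|\boldsymbol u|^2ds\le16\kappa+24(J+1)\kappa\le64\kappa/\mu .$$
So $\boldsymbol X'$ extends continuously to time $2h$, and (16) forces $\boldsymbol X'_{2h}=\boldsymbol X_{2h}$.

We use the following entropy bound[10]. For any adapted $\boldsymbol z$, the law of $\boldsymbol W+\int\boldsymbol z\,ds$ has relative entropy at most $\frac12\mathbb E\int|\boldsymbol z|^2ds$ with respect to Wiener measure. Take $\boldsymbol z=\Sigma(\boldsymbol X')^{-1}\boldsymbol u$ and apply the solution map of (14). The law of $\boldsymbol X'$ then has relative entropy at most $64\kappa/\mu^2$ with respect to that of $\boldsymbol X$. By Pinsker's inequality, their total variation distance is below $0.006$.

*Step 6: couple the reads.* In the box, a read of site $i$ equals 1 with probability $q=\frac12(1-\sqrt G\,x(\chi_{\{i\}}))$, and $q(1-q)\ge G\mu/8$. The relative entropy of a Bernoulli$(q')$ law with respect to a Bernoulli$(q)$ law is at most $(q-q')^2/(q(1-q))$.

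The parity $\boldsymbol\chi$ has no component at level 0. So, given both histories, the relative entropy between the two laws of one read is at most $(2/\mu)|P_0\boldsymbol Y|^2$. Its mean is at most $2\kappa/(\mu n)$. Summing over at most $kn$ reads gives at most $2\kappa/\mu^2$. By Pinsker's and Jensen's inequalities, the two sets of reads can be coupled to agree except with probability $0.001$.

Run the estimator on both histories with the same auxiliary randomness. Let $\pi$ be its success probability on $\boldsymbol X$. By Step 5, its success probability on $\boldsymbol X'$ is at least $\pi-0.006$.

The final states are equal, so the outputs agree whenever the reads do. If also $|\boldsymbol X'_h-\boldsymbol X_h|\ge\delta/2$, the two runs cannot both succeed. By (18),
$$2\pi-0.006\le1+0.001+0.018 .$$
Thus $\pi<0.52$. Adding the exit probability from Step 2 leaves the success probability below $0.6$. ∎

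**Proof of Theorem 2.** Take $k=\lceil(1-\omega)\lambda\rceil\le m$, $G=2^k$ and $\theta=\min\{\beta,G\}$. Use the population of Lemma 7 on $k$ sites and two letters, and hold the other sites fixed. Its force has norm at most $\theta\le\beta$, and $K=K_-$.

The stationary law is Dirichlet with all parameters equal to $\alpha=\theta/G\le1$ (ref. 3). It is obtained by normalizing $G$ independent Gamma$(\alpha)$ variables. Each variable is below $y$ with probability at most $2y^\alpha$. Their sum exceeds $4\theta$ with probability at most $1/4$. Hence
$$\mathbb P\big(\min_gx_0[g]\ge\mu\big)\ge\tfrac12\qquad\text{for}\quad\mu=\frac{(8G)^{-1/\alpha}}{4\theta}.$$
This $\mu$ is at most $1/G$, which is at most $t_0$ for large $A$.

Since $G\le2(\beta L)^{1-\omega}$, we have $1/\alpha\le1+2L\,2^{-\omega\lambda}$. Therefore
$$\log(1/\mu)=O(\lambda+L\lambda2^{-\omega\lambda})=o(L).$$
Lemma 7 now gives $\epsilon\ge\epsilon^{o(1)}R_*^{-1/(2K_--2)}$. Since $K_-\to\infty$, this implies (4). ∎

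## Note 2 | Utility of the reconstruction for fitness inference

Evoracle also aims to infer fitness. In a finite population observed for a finite time, even perfect sequencing leaves fitness uncertain. The appropriate benchmark is therefore the inference one could make by watching all full-length frequencies continuously.

### The likelihood under full observation

Suppose that the force consists of constant selection and known mutation:
$$b_t[g]=x_t[g]\,(w[g]-x_t(w))+(\boldsymbol U\boldsymbol x_t)[g].$$
Here $\boldsymbol w$ is $N$ times the log fitness, with $\|\boldsymbol w\|_\infty\le\beta/2$. The mutation rate matrix satisfies $\|\boldsymbol U\boldsymbol v\|_1\le(\beta/2)\|\boldsymbol v\|_1$ for all $\boldsymbol v$. The force bound is then $\beta$. Epistasis and ties in fitness are unrestricted.

Put $t_1=1-t_0$. By Dawson's Girsanov formula[3,11], the log likelihood of the path on $[t_0,t_1]$, given its starting state and relative to $\boldsymbol w=0$, is
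$$\mathcal L(\boldsymbol w)=x_{t_1}(w)-x_{t_0}(w)-\int_{t_0}^{t_1}\Big(\boldsymbol w^{\mathsf T}\boldsymbol U\boldsymbol x_t+\tfrac12\operatorname{Cov}_{x_t}(w,w)\Big)dt .$$
Define $\hat{\mathcal L}$ by substituting $\hat{\boldsymbol x}_t$ for $\boldsymbol x_t$.

**Corollary (Single-site reads recover the likelihood of every bounded fitness landscape)** *In this model, under the hypotheses of Theorem 1,*
$$\mathbb E\sup_{\|\boldsymbol w\|_\infty\le\beta/2}|\hat{\mathcal L}(\boldsymbol w)-\mathcal L(\boldsymbol w)|\le2\beta^2\epsilon .$$
*For any prior on these landscapes, the posteriors formed from $\hat{\mathcal L}$ and $\mathcal L$ have expected total variation distance at most $4\beta^2\epsilon$.*

**Remarks.** In particular, the two posteriors assign nearly the same probability to any given genotype being the fittest. We make no claim about the cost of computing a posterior.

**Proof.** Let $\epsilon_t=\|\hat{\boldsymbol x}_t-\boldsymbol x_t\|_1$. Uniformly in $\boldsymbol w$, the endpoint terms change by at most $\frac\beta2(\epsilon_{t_0}+\epsilon_{t_1})$. The integrand changes by at most $(\frac14+\frac38)\beta^2\epsilon_t$. Taking expectations proves the first claim.

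If the log likelihoods differ by at most $\delta$ everywhere, the ratio of the posterior densities is at least $e^{-2\delta}$. Their total variation distance is then at most $2\delta$. ∎

## Note 3 | Practical scope

### Frequency of timepoints

Theorem 1 can be run with equal numbers of timepoints and reads per timepoint. Theorem 2 shows that greater depth is a poor substitute for timepoints, since it forces
$$T\ge\epsilon^{-(2-\omega)K_-}/\log(e+n).$$
This gives worst-case support for the dense sampling recommended in ref. 1.

### Neutral drift and clonal interference

Shen, Zhao and Liu did not expect their method to help under neutral drift, and expected it to deteriorate when many clones compete. Theorem 1 covers both regimes, so the linkage information is present in both.

The cost does rise with the diversity that the forces can maintain. Up to a constant factor, its exponent is the logarithm of $\beta\log(1/\epsilon)$, which bounds the order of the number of appreciable genotypes. For any fixed accuracy, applying Theorem 1 with $\epsilon$ small enough for (2) gives a cost of $\exp(O((1+\log\beta)^3))$ times a power of $\log m$.

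### Limits of the results

The method needs enough data to resolve genetic drift. It assumes a known, constant population size and independent, error-free reads. The theorems concern the diffusion model, which can describe a real population only when timepoints are at least a generation apart.

In a large directed evolution experiment under strong selection, $\beta$ is enormous and these bounds are far beyond any sequencing budget. They describe the worst-case cost of reconstruction, and we have not tested the algorithm on data.

The population in Theorem 2 uses parent-independent mutation. Narrower mutation models may be cheaper to reconstruct. We have not determined the optimal cost for adaptive schedules or for accuracies outside (2), nor the leading constant in the exponent when $\lambda$ is close to a power of two.

## Note 4 | Comparisons to related approaches

### Genotype reconstruction from time series

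Evoracle[1] and Illingworth's method[12] fit a selection model to a proposed list of genotypes. The identifiability results in ref. 1 use exact frequencies. They cover the fittest genotype when it alone is rising, and three genotypes with a known initial state. Theorem 1 uses a different source of information, drift, and allows all $a^m$ genotypes, an unknown initial state and sampling noise.

Pelizzola and co-workers[13] reconstruct a small number of major haplotypes by factorizing the matrix of allele frequencies. That approach relies on conditions on the haplotypes and their frequencies. Theorem 1 assumes a model of the dynamics and derives the sparsity that it needs.

The closest idea in genetics is that of Li and Barton[2]. They estimate pairwise linkage disequilibrium from products of allele frequency changes, and use it to infer selection by the path likelihood method of Sohail and co-workers[14]. The first multiplication in Lemma 6 rests on the same covariance identity. We know of no earlier bound on the cost of recovering the whole genotype distribution in model (1).

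### Estimation from quadratic variation

Picard[15] used the quadratic variation of a noisily observed process to filter hidden coordinates. Optimal rates are known for volatility under observation noise[8,16,17] and for the volatility of volatility[18,19]. The square-root loss at each step of Lemma 5 is the phenomenon found in those papers.

Those results treat a fixed number of steps in fixed dimension. In Theorems 1 and 2, the number of steps grows with the accuracy, the dimension is unbounded, and the diffusion degenerates as genotypes become rare. This is why Lemma 6 must be uniform over populations, and why Lemma 7 tracks the smallest genotype frequency.

### Recovery from marginals

Kahle[5] proved that a sparse distribution is determined by exact marginals of logarithmic order. Wigderson and Yehudayoff[6] recover sparse distributions from samples whose letters have been erased or corrupted. In both settings, the observations retain some direct linkage between sites. Here each observation contains a single letter, and both the marginals and the sparsity are obtained from the dynamics.
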